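# Detecting Conjunctive Precursors from Transformed Counts: Polynomial, Quasi-Polynomial, and NP-Hard Cases

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zhao, Chen, and Ye forecast events from the counts of all keyword conjunctions in a day's messages, and show that kernel sums over these exponentially many counts factorize. In practice, counts are often transformed by a presence indicator, a burst threshold, a cap, or a logarithm. We ask which fixed transformations $\psi$ keep two basic tasks tractable: detecting whether any conjunction correlates with given residuals, and deciding whether labeled days are linearly separable. Let $L$ be the input length and $n$ the number of keywords. Our algorithms assume that $\psi$ has rational values. We prove: 1) Under the Exponential Time Hypothesis (ETH), the tasks take polynomial time if and only if $\psi$ is a polynomial. 2) If $\psi$ is a polynomial altered at finitely many points, as presence, thresholds, and caps are, they take time $L^{O(\log L\log n)}$, and ETH excludes time $L^{o(\log L)}$. 3) For the logarithm and the square root, they are NP-hard. Under the almost-everywhere form of ETH, every nondecreasing concave $\psi$ outside the first two cases requires time $2^{L^{\Omega(1)}}$.

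**Index Terms**—conjunctive feature learning, hierarchical kernel learning, multi-instance learning, computational lower bounds

## 1 Introduction

The HTNL model of Zhao, Chen, and Ye [1] describes a day by counting, for every set of keywords, the messages that contain the whole set. Earlier hierarchical methods for rule learning [3] used Boolean rules on single instances. The computational advance of [1] is that its stopping test, a sum over exponentially many conjunctions, can still be evaluated in polynomial time for counts.

A raw count is only one way to measure a precursor. An analyst may want to know whether "election+fraud" appeared at all, or whether it passed a burst threshold. The analyst may also cap the count or take its logarithm, so that one viral message does not dominate. We ask how far the advance of [1] extends to such features.

Three difficulties arise. **1) A hard kernel need not mean a hard task.** An algorithm might avoid the kernel entirely, so lower bounds must address the task itself. **2) Counts are monotone.** Adding a keyword never raises a count, so logical constraints have to be encoded by cancellation between days. **3) The transformation is arbitrary.** It need not have a closed form or regular growth.

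We therefore study two tasks that involve no kernel or regularizer. Our contributions are:

- **Identify the limit of polynomial time.** The factorization of [1] extends to every polynomial transformation. Under ETH, no other transformation admits a polynomial-time algorithm for either task.
- **Exhibit an intermediate regime.** Presence, thresholds, and caps admit a quasi-polynomial algorithm, and ETH gives a quasi-polynomial lower bound. Thus, when days hold many messages, the Boolean feature is the harder one.
- **Prove NP-hardness for standard damping functions.** These include the logarithm, the square root, and rational saturation.
- **Classify diminishing returns.** Under almost-everywhere ETH, every nondecreasing concave transformation falls into one of three regimes.

Section 2 discusses earlier work and Section 3 defines the tasks. Section 4 connects them to HTNL. Sections 5 and 6 give the algorithm and the lower bounds, and Section 7 concludes. Proofs are in the appendices.

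## 2 Related Work

**Hierarchical kernel learning.** Bach [2] introduced active-set optimization over exponentially many kernels. Jawanpuria et al. [3] applied it to Boolean rules, and [1] extended it to counts. Song et al. [4] recently showed that a particular admission rule for HTNL can miss long conjunctions. Our lower bounds apply to all algorithms.

**Kernels on bags and conjunctions.** Summing an instance kernel over two bags goes back to Gärtner et al. [5]. The closest hardness result is due to Tao et al. [6]. They show that counting the boxes that meet two bags is #P-complete, and they give a randomized approximation scheme. That result treats one kernel entry for presence features. It does not settle our tasks, which depend on cancellation between entries and may be solvable without them. Khardon et al. [7] prove hardness of simulating Winnow over all conjunctions.

**Techniques.** The special role of polynomials recalls the universal approximation theorem of Leshno et al. [8]. It also recalls the boundary between near-linear and quadratic time for kernel matrices [9]. Products of binomials with vanishing line sums come from discrete tomography [10], and splitting a formula into square-root many pieces is standard [11]. Our counting lemma is a simple relative of the switching lemma [12]. Its use resembles the frequency argument of Fredman and Khachiyan for monotone duality [13]. Duality is now solvable in time $L^{O(\sqrt{\log L/\log\log L})}$ [14], a bound that ETH rules out for our intermediate regime.

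## 3 Problem Formulation

Let $V$ be a set of $n\ge2$ keywords. A *message* is a subset of $V$, and the message $V$ is called *full*. A *bag* $X$ is a multiset of messages, such as one day at one location. Unions of bags keep multiplicities. The numerical conjunctive feature (NCF) of $v\subseteq V$ is
$$\phi_v(X)=\#\{x\in X: v\subseteq x\}.$$
Fix $\psi:\{0,1,2,\dots\}\to\mathbb R$. The *transformed NCF* is $\psi(\phi_v(X))$, and [1] is the case $\psi(r)=r$.

**Table 1: Important Notations**

| Notation | Explanation |
|---|---|
| $X_1,\dots,X_m$ | Input bags |
| $L$ | Input length, with messages as $n$-bit rows and integers in binary |
| $[P]$ | 1 if $P$ holds, and 0 otherwise |
| $E$, $\Delta$ | Shift $(E\psi)(r)=\psi(r+1)$ and difference $\Delta=E-1$ |

**DETECT($\psi$).** Given bags and integer weights $c_1,\dots,c_m$ with sum zero, decide whether
$$z_v=\sum_{t=1}^m c_t\,\psi(\phi_v(X_t)) \tag{1}$$
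is nonzero for some $v\subseteq V$. We call such a $v$ a *witness*.

**FIT($\psi$).** Given bags and labels $y_t\in\{-1,1\}$, decide whether some real $W,b$ satisfy
$$y_t\Big(\sum_v W_v\,\psi(\phi_v(X_t))+b\Big)>0\quad\text{for all }t.$$

Adding a constant to $\psi$ changes neither task.

A 3-CNF formula has *size* $s$ if it has $s$ variables, possibly unused, and at most $s$ clauses. By the sparsification lemma [15], ETH is equivalent to the existence of $\delta>0$ such that satisfiability at size $s$ has no $O(2^{\delta s})$-time algorithm. By *almost-everywhere ETH* we mean the stronger assumption that, for some $\delta>0$, no such algorithm is correct on all formulas of size $s$ for infinitely many $s$.

## 4 Model

### 4.1 Computational Properties of Transformed NCFs

Every transformation has the Newton expansion
$$\psi(r)=\sum_{k\ge0}\Delta^k\psi(0)\binom rk. \tag{2}$$
Hence $\psi$ is a polynomial exactly when only finitely many $\Delta^k\psi(0)$ are nonzero.

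We call $\psi$ *eventually polynomial* if it agrees with a polynomial for all large $r$. Examples are $[r\ge1]$, $[r\ge10]$, and $\min(r,10)$. We call it *eventually periodic-polynomial* if, for some modulus, this holds separately on each residue class. An example is $\lfloor r/2\rfloor$.

The next lemma transfers lower bounds for weighted data to data with plain labels.

**Lemma 1.** *For nonconstant $\psi$, DETECT($\psi$) reduces to FIT($\psi$) in polynomial time. The degree of the polynomial does not depend on $\psi$.*

The proof is in Appendix A.

### 4.2 Relationship to HTNL

With one location and transformed NCFs, the objective of [1] is
$$F(W,b)=C\sum_t\max\Big\{0,\,1-y_t\Big(\sum_vW_v\psi(\phi_v(X_t))+b\Big)\Big\}+\tfrac12\Omega(W)^2. \tag{3}$$
Here $\Omega(W)=\sum_u a^{|u|}\big(\sum_{v\supseteq u}|W_v|^p\big)^{1/p}$, with fixed rational $a,C>0$ and $p\in(1,2]$. DETECT appears in this model in two ways.

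*Optimality of the empty model.* Suppose the two labels occur equally often, and put $c_t=y_t$. Then $F(0,b)\ge F(0,0)=Cm$ for every $b$. Whenever all prediction scores lie in $[-1,1]$,
$$F(W,b)=Cm-C\langle W,z\rangle+\tfrac12\Omega(W)^2. \tag{4}$$
By convexity, $W=0$ is optimal exactly when $z=0$. This holds for every norm $\Omega$.

*The stopping test.* Put $c_t=\alpha_ty_t$, where $\alpha$ is the dual vector. Up to an explicit positive factor, the sum evaluated in [1, Theorem 3 and Appendix E] is
$$S(u)=\sum_{v\supseteq u}\rho^{|v|}z_v^2,\qquad \rho=(1+a)^{-2}. \tag{5}$$
A witness exists exactly when $S(\emptyset)>0$. The same holds for $S(\{g\})$ after a new keyword $g$ is added to every message. So approximating (5) within any multiplicative factor solves DETECT.

## 5 Algorithm

For a family $\mathcal D$ of subsets of $V$, called *generators*, put
$$f_{\mathcal D}(v)=[v\subseteq x\text{ for some }x\in\mathcal D].$$
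The presence feature of a bag has this form. Inclusion–exclusion may expand it into exponentially many terms, but a witness can always be built from few generators. Throughout, the intersection of no sets is $V$.

**Lemma 2.** *Let $z=\sum_{i=1}^N\gamma_if_{\mathcal D_i}$, with real coefficients and $N\ge2$. Every inclusion-maximal $v$ with $z_v\ne0$ is an intersection of at most*
$$K(N)=\big\lfloor4\lceil\log_2N\rceil\ln n\big\rfloor+1$$
*generators.*

The proof is in Appendix B. It leads to the following algorithm.

> **Algorithm 1** Search over Message Intersections
>
> **Require:** a fixed $\psi$ that agrees with a polynomial of degree at most $d$ for all $r>r_0$, where $r_0\ge0$.
>
> 1. If $\psi$ is a polynomial, set $K=d$. Otherwise set $N=m((L+1)^d+r_0+1)$ and $K=\max(d,r_0+1)\,K(N)$.
> 2. Let $\mathcal U$ consist of all intersections of at most $K$ input messages.
> 3. For DETECT, evaluate $z_v$ for every $v\in\mathcal U$. For FIT, solve the linear program restricted to the features in $\mathcal U$.

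**Theorem 1.** *Let $\psi$ have rational values.*

*(a) If $\psi$ is a polynomial of degree $d\ge1$, Algorithm 1 solves both tasks in time $L^{O(d)}$. The sum (5) can also be computed exactly in this time.*

*(b) If $\psi$ is eventually polynomial, Algorithm 1 solves both tasks in time $L^{O(\log L\log n)}$, where the constant depends on $\psi$.*

The proof is in Appendix C.

## 6 Lower Bounds

### 6.1 The limit of polynomial time

A $k$-th finite difference can test $k$ conditions at once. We let each condition check a $1/k$ fraction of a formula.

**Theorem 2.** *Assume ETH. There is an absolute constant $\eta>0$ such that, if $k\ge1$ and $\Delta^k\psi(0)\ne0$, neither task is solvable in time $O(L^{\eta k})$. In particular, neither task is solvable in polynomial time for any non-polynomial $\psi$. Under almost-everywhere ETH, neither is solvable in time $L^{o(\log L)}$ for any non-polynomial $\psi$. For DETECT, weights $\pm1$ suffice.*

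Under ETH, the exponent $O(d)$ in Theorem 1(a) is therefore optimal up to a constant factor.

**Corollary 1.** *Assume ETH, and let $\psi$ be non-polynomial. Even with one location, no polynomial-time algorithm decides whether $W=0$ is optimal in (3), or approximates (5) within any factor. No algorithm computes $\min F$ within additive error $\epsilon$ in time polynomial in $L$ and $1/\epsilon$.*

Both statements are proved in Appendix D.

### 6.2 Presence, thresholds, and caps

For these transformations, ordinary ETH gives a quasi-polynomial lower bound, even with a small vocabulary.

**Theorem 3.** *Assume ETH. If $\psi$ is eventually polynomial but not a polynomial, neither task is solvable in time $L^{o(\log L)}$. For DETECT, this holds with weights $\pm1$ and $n\le2(\log_2L)^2$.*

The proof is in Appendix E. The exponents in Theorems 1(b) and 3 differ by a factor $O(\log n)$. This factor is $O(\log\log L)$ for vocabularies of polylogarithmic size.

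### 6.3 Logarithms and other damping functions

The preceding reductions use $2^k$ bags to test $k$ conditions. We can instead make all conditions depend on a single count. Most of the bags then coincide, and only polynomially many remain. This works when $\psi$ has suitable nonzero differences at large arguments.

**Theorem 4.** *(a) Suppose $\psi$ agrees on the positive integers with a smooth function on $(0,\infty)$ whose derivatives of order at least two have no zeros. Then both tasks are NP-hard.*

*(b) Assume almost-everywhere ETH. There is $\gamma>0$ such that, if $\psi$ is not eventually periodic-polynomial, neither task is solvable in time $O(2^{L^\gamma})$.*

Part (a) covers $\log(1+r)$, $\sqrt r$, $r/(r+\kappa)$ for $\kappa>0$, and $1-\theta^r$ for $0<\theta<1$.

**Corollary 2.** *Assume almost-everywhere ETH. Table 2 gives the complexity of both tasks for every nondecreasing concave $\psi$. The upper bounds assume rational values.*

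**Table 2: Nondecreasing concave transformations**

| Shape of $\psi$ | Example | Time |
|---|---|---|
| Affine | $r$ | Polynomial |
| Eventually affine, but not affine | $\min(r,10)$ | $L^{O(\log L\log n)}$, and not $L^{o(\log L)}$ |
| Not eventually affine | $\log(1+r)$ | Not $O(2^{L^\gamma})$ |

Theorem 4 and Corollary 2 are proved in Appendix F.

## 7 Conclusion

Under ETH, polynomial transformations mark the exact limit of the efficient stopping test of [1]. Beyond that limit, clipping a count makes detection and separability quasi-polynomial, while taking its logarithm makes them NP-hard.

These are worst-case results, and the hard instances use long messages. Theorem 4 concerns exact decisions and gives no margin guarantee. Algorithm 1 does not minimize the regularized objective (3). Two questions remain open: whether the factor $\log n$ in Theorem 1(b) can be removed, and whether transformations such as $\lfloor r/2\rfloor$ are quasi-polynomial or NP-hard.

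## Appendix A: Proof of Lemma 1

*Proof.* Normalize $\psi(0)=0$ and fix an integer $\kappa$ with $\psi(\kappa)\ne0$. Discard bags of weight zero; if none remain, the answer is no. Add a new keyword to every message. This preserves the answer and ensures that a nonempty witness exists whenever a witness does.

Label $X_t$ by the sign of $c_t$. For each bit position $i=0,1,\dots$ up to the largest used by the $|c_t|$, create four empty bags. Two of them, $P_i,P_i'$, have label $+1$. The other two, $Q_i,Q_i'$, have label $-1$.

To *tie* a set of bags, create a new keyword $e$ and put $\kappa$ copies of the message $\{e\}$ in each of them. Make the following ties wherever the indices exist:

- $\{P_i,Q_i\}$, $\{P_i',Q_i\}$, $\{P_i,Q_i'\}$, and $\{P_{i+1},Q_i,Q_i'\}$.
- For $c_t>0$, the bag $X_t$ together with all $Q_i$ for which bit $i$ of $c_t$ is 1.
- For $c_t<0$, the bag $X_t$ together with all $P_i$ for which bit $i$ of $|c_t|$ is 1.

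Finally, pad all bags to equal size with empty messages.

By Gordan's theorem of the alternative, the bags are inseparable exactly when there is a nonzero vector $\beta$ with three properties. Each entry is zero or has the sign of its bag's label, the entries sum to zero, and $\beta$ is orthogonal to every feature.

Orthogonality to the feature $\{e\}$ says that $\beta$ sums to zero on the corresponding tie. With $\lambda=\beta(P_0)$, these equations are equivalent to
$$\beta(P_i)=\beta(P_i')=2^i\lambda,\qquad \beta(Q_i)=\beta(Q_i')=-2^i\lambda,\qquad \beta(X_t)=c_t\lambda.$$
This vector is nonzero and correctly signed exactly when $\lambda>0$. It sums to zero, so it is orthogonal to the empty conjunction, whose feature is now constant. Conjunctions that combine a tie keyword with another keyword have feature value zero. The remaining equations are $\lambda z_v=0$ for nonempty $v$ without tie keywords. Hence the bags are separable exactly when a witness exists. □

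## Appendix B: Proof of Lemma 2

For a family $\mathcal D$ and a set $Z$, define
$$\chi(\mathcal D,Z)=\sum_{S\subseteq Z}(-1)^{|S|}f_{\mathcal D}(S).$$
We first bound how often this is nonzero.

**Lemma 3.** *If every member of $\mathcal D$ omits at most $w$ elements of $Y$, then at most $(2w)^k$ sets $Z\subseteq Y$ of size $k$ have $\chi(\mathcal D,Z)\ne0$. Here $0^0=1$.*

*Proof.* We use induction on $k$, for all families at once. The cases $k=0$ and $\mathcal D=\emptyset$ are immediate. Otherwise fix $x\in\mathcal D$. If $Z\subseteq x$, then $f_{\mathcal D}=1$ on all subsets of $Z$, so $\chi(\mathcal D,Z)=0$. Thus each set being counted contains one of the at most $w$ elements $j\in Y\setminus x$.

Let $\mathcal D_j$ consist of the members of $\mathcal D$ that contain $j$. Splitting the sum according to whether $j\in S$ gives
$$\chi(\mathcal D,Z)=\chi(\mathcal D,Z\setminus\{j\})-\chi(\mathcal D_j,Z\setminus\{j\}).$$
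One of the two terms must be nonzero, and both families satisfy the hypothesis. So each $j$ accounts for at most $2(2w)^{k-1}$ sets. □

*Proof of Lemma 2.* Let $v$ be a maximal witness, and let $\mathcal D_i'$ consist of the members of $\mathcal D_i$ that contain $v$. Some $\mathcal D_i'$ is nonempty because $z_v\ne0$. Take any nonempty $Y\subseteq V\setminus v$. Let $w$ be the largest number of elements of $Y$ omitted by a generator containing $v$.

For every $Z\subseteq Y$, maximality of $v$ gives
$$\sum_i\gamma_i\,\chi(\mathcal D_i',Z)=\sum_{S\subseteq Z}(-1)^{|S|}z_{v\cup S}=z_v\ne0.$$
So some $\chi(\mathcal D_i',Z)$ is nonzero, and Lemma 3 yields
$$\binom{|Y|}{k}\le N(2w)^k\qquad(1\le k\le|Y|).$$

Put $\ell=\lceil\log_2N\rceil$. If $|Y|\ge\ell$, the case $k=\ell$ gives $(|Y|/\ell)^\ell\le(4w)^\ell$. If $|Y|<\ell$, the case $k=1$ gives $w\ge1$. In both cases $w\ge|Y|/(4\ell)$.

Start with $Y=V\setminus v$. Repeatedly replace $Y$ by $Y\cap x$, where $x\supseteq v$ is a generator that omits the most elements of $Y$. Since $ne^{-K(N)/(4\ell)}<1$, the set $Y$ is empty after at most $K(N)$ steps. The chosen generators then intersect in exactly $v$. □

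## Appendix C: Proof of Theorem 1

*Proof.* We first show that, for all real weights with sum zero, $\mathcal U$ contains a witness whenever one exists.

(a) The number $\binom{\phi_v(X)}k$ counts the choices of $k$ messages of $X$ whose intersection contains $v$. Substituting (2) into (1) and collecting equal intersections gives
$$z_v=\sum_{x\in\mathcal U}\gamma_x[v\subseteq x].$$
If $z\ne0$, choose a maximal $x$ with $\gamma_x\ne0$. Then $z_x=\gamma_x\ne0$. The same expansion computes (5):
$$S(u)=\rho^{|u|}\sum_{x,x'\in\mathcal U:\ u\subseteq x\cap x'}\gamma_x\gamma_{x'}(1+\rho)^{|x\cap x'|-|u|}.$$

(b) The function $\psi$ is a linear combination of $\binom rk$ for $0\le k\le d$ and $[r\ge k]$ for $1\le k\le r_0+1$. For each bag, the binomial terms expand into at most $(L+1)^d$ functions with one generator each. Also $[\phi_v(X)\ge k]=f_{\mathcal D}(v)$, where $\mathcal D$ consists of the intersections of $k$ messages of $X$.

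Thus $z$ is a combination of at most $N$ functions $f_{\mathcal D}$. Each generator is an intersection of at most $\max(d,r_0+1)$ messages. By Lemma 2, every maximal witness belongs to $\mathcal U$.

This proves correctness for DETECT. It also shows that a vector orthogonal to the constant vector and to the features in $\mathcal U$ is orthogonal to all features. So, together with the constant vector, the features in $\mathcal U$ span all features on the input bags. This proves correctness for FIT. The running time is polynomial in $L$ and $(L+1)^K$, which gives both bounds. □

## Appendix D: Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Take a formula of size $s$. Split its clauses into $k$ groups of at most $\lceil s/k\rceil$ clauses. A *local solution* of a group is an assignment to the variables occurring in it that satisfies all its clauses. Each group has at most $8^{\lceil s/k\rceil}$ local solutions.

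Split the variables into $h=\lceil\sqrt s\rceil$ blocks of size at most $h$. Create a keyword $(j,\sigma)$ for each assignment $\sigma$ to block $j$. For each local solution $\tau$ of group $i$, form the message of all keywords that agree with $\tau$ on shared variables. These messages form the bag $B_i$. Write $A_i(v)=\phi_v(B_i)$.

For $I\subseteq\{1,\dots,k\}$ and $J\subseteq\{1,\dots,h\}$, obtain $X_{I,J}$ from $\bigcup_{i\in I}B_i$ by deleting from every message the keywords of the blocks in $J$. Give it weight $(-1)^{|I|+|J|}$. The weights sum to zero.

If $v$ has no keyword from some block $j$, then toggling $j$ in $J$ preserves the count and reverses the weight. So $z_v=0$.

Otherwise, choose one keyword of $v$ from each block. These determine a full assignment, and a message of $B_i$ can contain $v$ only if its local solution agrees with that assignment. Hence $A_i(v)\in\{0,1\}$. For $J\ne\emptyset$ all counts are zero, and these terms cancel when summed over $I$. Therefore
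$$z_v=\Big(\prod_{i=1}^k\big(1-E^{A_i(v)}\big)\psi\Big)(0)=(-1)^k\,\Delta^k\psi(0)\prod_{i=1}^kA_i(v). \tag{6}$$

Suppose $\Delta^k\psi(0)\ne0$. If $v$ is a witness, the chosen assignment satisfies every group. Conversely, the $h$ keywords of a satisfying assignment form a witness.

The construction time and the length $L$ are at most $2^{3s/k+O(k+\sqrt s)}$. For fixed $k$, an $O(L^{\eta k})$ algorithm for DETECT would decide satisfiability in time $2^{3\eta s+o(s)}$, in addition to the construction time. This contradicts ETH if $\eta<\delta/3$ and $k>3/\delta$. Lemma 1 gives the same conclusion for FIT after the absolute constants are adjusted.

For the boundedly many smaller $k$, decrease $\eta$ until $\eta k<1$. Sublinear time is impossible for nonconstant $\psi$. To see this, take $r$ with $\psi(r+1)\ne\psi(r)$ and two bags of opposite sign, each with $r$ full messages and one empty message. Both answers are no, but changing any one bit of an empty message makes both yes.

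If $\psi$ is not a polynomial, infinitely many $k$ have $\Delta^k\psi(0)\ne0$, which excludes polynomial time. Now take $k=\lceil\sqrt s\rceil$. The reduction is then correct for infinitely many $s$, and $L=2^{O(\sqrt s)}$. Time $L^{o(\log L)}$ would become $2^{o(s)}$, contradicting almost-everywhere ETH. □

*Proof of Corollary 1.* Use the weights above as labels. The first two claims follow from Section 4.2.

For the third, fix $k$ with $\Delta^k\psi(0)\ne0$. An unsatisfiable formula gives $\min F=Cm$. For a satisfiable formula, take a witness $v$ with $h$ keywords. Its counts lie in $\{0,\dots,k\}$, and $|z_v|=|\Delta^k\psi(0)|$. Define the positive constant
$$\theta=\min\Big\{C|z_v|,\ 1/\max_{0\le r\le k}|\psi(r)|\Big\}.$$
Set $W_v=\operatorname{sign}(z_v)\,\theta(1+a)^{-2h}$, with $b$ and all other weights zero. Then $\Omega(W)=(1+a)^h|W_v|$, and all scores lie in $[-1,1]$. By (4),
$$\min F\le Cm-\tfrac12C|z_v|\,\theta\,(1+a)^{-2h}.$$
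So an accuracy $\epsilon$ with $1/\epsilon=2^{O(\sqrt s)}$ distinguishes the two cases. Time polynomial in $L$ and $1/\epsilon$ contradicts ETH once $k$ is large enough. □

## Appendix E: Proof of Theorem 3

*Proof.* Write $\psi=q+e$, where $q$ is a polynomial of degree at most $d$ and $e\ne0$ has finite support. Let $r_0$ be the largest point of that support. For integers $r\ge0$, we then have $e(r_0+r)=e(r_0)[r=0]$.

Take a formula of size $s$ large enough that $k=\lceil\sqrt s\rceil>d$. Split its clauses into $k$ groups as in Appendix D. The keywords are now the $2s$ literals.

For each local solution $\tau$ of group $i$, put in $B_i$ the message that omits exactly the literals made false by $\tau$. Let $B_0$ contain $r_0$ full messages and, for each variable $x$, the message $V\setminus\{x,\neg x\}$. For $I\subseteq\{1,\dots,k\}$, give the bag $X_I=B_0\cup\bigcup_{i\in I}B_i$ weight $(-1)^{|I|}$.

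Write $A_i=\phi_v(B_i)$ for $i\ge1$. Let $A_0$ be the number of variables with no literal in $v$. Then
$$z_v=\Big(\prod_{i=1}^k\big(1-E^{A_i}\big)\psi\Big)(r_0+A_0).$$
Each factor lowers the degree of a polynomial or annihilates it, so $q$ contributes zero. The contribution of $e$ is
$$z_v=e(r_0)\,[A_0=0]\prod_{i=1}^k[A_i>0].$$

If this is nonzero, choose one literal of each variable from $v$. The resulting assignment agrees with a local solution of every group, so it satisfies the formula. Conversely, the true literals of a satisfying assignment form a witness.

We have $2^k\le L\le2^{O(\sqrt s)}$, so $n=2s\le2(\log_2L)^2$. Time $L^{o(\log L)}$ would decide satisfiability in time $2^{o(s)}$. Lemma 1 transfers the time bound to FIT. □

## Appendix F: Proofs of Theorem 4 and Corollary 2

For $M\ge1$, put
$$P_M(x)=\prod_{j=1}^M(x^j-1)^2,\qquad D_M=\deg P_M=M(M+1),\qquad R_M=\frac{M(3M-1)}2.$$

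**Lemma 4.** *Given a formula of size $s$ and integers $M\ge5s^2$ and $i_0\ge0$, one can construct a DETECT instance in time polynomial in $M+i_0$. It has a witness exactly when the formula is satisfiable and $(P_M(E)\psi)(R_M+i_0)\ne0$.*

*Proof.* The keywords are the $2s$ literals. Call each clause and each pair $\{x,\neg x\}$ a *requirement*. Form a bag $B$ from:

- the message $V\setminus\{l\}$ for each literal $l$;
- $s+1$ copies of $V\setminus H$ for each requirement $H$;
- $M-s$ full messages.

If $A(v)$ requirements are disjoint from $v$, then
$$T(v):=\phi_v(B)=M+s-|v|+(s+1)A(v).$$
Since $A(v)\le2s$, we have $0\le T(v)\le2M$. Since $|v|-s\le s$, the equality $T(v)=M$ holds exactly when $A(v)=0$ and $|v|=s$. This says that $v$ is the set of true literals of a satisfying assignment.

Expand
$$\prod_{\substack{0\le\tau\le2M\\ \tau\ne M}}(y-x^\tau)=\sum_{i,j}c_{ij}\,x^iy^j. \tag{7}$$
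There are $O(M^3)$ coefficients, each of absolute value at most $2^{2M}$, so the expansion takes polynomial time. Setting $x=y=1$ shows that they sum to zero. For each nonzero $c_{ij}$, create a bag of weight $c_{ij}$ from $j$ copies of $B$ and $i_0+i$ full messages. Then
$$z_v=\sum_{i,j}c_{ij}\,\psi\big(i_0+i+jT(v)\big)=\Big(\prod_{\tau\ne M}\big(E^{T(v)}-E^\tau\big)\psi\Big)(i_0).$$

If $T(v)\ne M$, one factor is zero. If $T(v)=M$, extract $E^{\min(M,\tau)}$ from each factor. These exponents sum to $R_M$, and $|M-\tau|$ takes each value $1,\dots,M$ twice. Hence
$$z_v=(-1)^M\,(P_M(E)\psi)(R_M+i_0).\qquad\square$$

*Proof of Theorem 4.* By Lemma 1, it suffices to treat DETECT.

(a) Take $M=5s^2$ and $i_0=0$. For the smooth extension, $(E^j-1)\psi(r)=\int_0^j\psi'(r+u)\,du$. Applying this $2M$ times expresses $(P_M(E)\psi)(R_M)$ as the integral of
$$\psi^{(2M)}(R_M+u_1+\dots+u_{2M})$$
over a box of positive volume. The integrand is continuous and never zero, so the integral is nonzero. Lemma 4 is therefore a polynomial-time reduction from 3-SAT.

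(b) Call $M$ *good* if $(P_M(E)\psi)(R_M+i_0)\ne0$ for some $0\le i_0\le5M+2$. We show that for every $M_0\ge1$ there is a good $M\ge M_0$.

Let $g=P_{M_0}(E)\psi$. The polynomial $P_{M_0}$ divides $(x^{M_0!}-1)^{2M_0}$. If $g$ vanished at all large arguments, $\psi$ would therefore be eventually polynomial on each residue class modulo $M_0!$. This is excluded, so there is a least $r^*\ge R_{M_0}$ with $g(r^*)\ne0$.

Choose the largest $M\ge M_0$ with
$$R_M+D_M-D_{M_0}\le r^*,$$
and put $r=r^*-(D_M-D_{M_0})$. Then $r\ge R_M\ge R_{M_0}$. The quotient $P_M/P_{M_0}$ is monic of degree $r^*-r$, and $g$ vanishes on the integers in $[r,r^*)$. Hence
$$(P_M(E)\psi)(r)=g(r^*)\ne0.$$
Maximality of $M$ gives
$$r-R_M<(R_{M+1}-R_M)+(D_{M+1}-D_M)=5M+3.$$
So $M$ is good.

Given a formula of size $s$, apply Lemma 4 for every $M$ with $5s^2\le M<5(s+1)^2$ and every $0\le i_0\le5M+2$. Accept if any instance has a witness. This procedure is correct whenever the interval contains a good $M$, which happens for infinitely many $s$. It uses $s^{O(1)}$ instances of length $s^{O(1)}$. For a small enough absolute $\gamma>0$, an $O(2^{L^\gamma})$ algorithm would make it run in time $2^{o(s)}$, contradicting almost-everywhere ETH. □

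*Proof of Corollary 2.* The first two rows follow from Theorems 1 and 3; a constant $\psi$ is trivial.

For the third row, $\Delta\psi$ is nonnegative and nonincreasing, so it has a finite limit. Suppose $\psi$ were eventually periodic-polynomial. On each residue class, $\Delta\psi$ would then eventually be a convergent polynomial, and hence equal to that limit. This would make $\psi$ eventually affine. So Theorem 4(b) applies to every $\psi$ in the third row. □
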